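# A Short Security Proof for Verity

Claude

*Autonomous unpublished manuscript*

## Abstract

Verity, due to Bell-Clark, Gascón, Li, Raykova and Roy Chowdhury, evaluates randomized response under threshold homomorphic encryption, so that neither the user nor the server controls the noise. We give a short proof of its security theorem: with one report per user, the protocol realizes ideal randomized response against a static malicious adversary. We assume trusted key generation, a pseudorandom function (PRF), correct and semantically secure threshold encryption with simulatable partial decryption, and simulation-extractable zero-knowledge proofs. The simulator only decrypts and runs the honest parties' code, and one experiment handles both a corrupt user and a corrupt server. For the Legendre PRF, we also show that the PRF assumption can be dropped for one report, and that the printed counter for further reports produces correlated noise.

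## 1 Introduction

Local differential privacy (LDP) lets a server estimate statistics from reports that users randomize themselves. The server must rescale these reports to cancel the noise, and this also magnifies the effect of forged reports [4]. Verity [2] addresses the problem for binary randomized response. The user and the server each encrypt a share of a PRF key. The user derives the noise and applies it under encryption, and only the server can finish decrypting the result.

The security theorem for this protocol [2, Thm. 6] says that a cheating user can do no more than choose an input or drop out, and that a cheating server learns only the noisy bits. This is the theorem we reprove. The companion protocol Verity-Auth [2, Thms. 4 and 5] is not treated.

**Security Model.** A static malicious adversary may corrupt any set of users, with or without the server, and may interleave their messages freely. Each user reports one bit, as in the ideal functionality of [2]. The hypotheses of the theorem are stated informally in [2], and Sec. 2.2 gives the precise forms we use. In particular, we require non-malleable proofs. App. A shows that the theorem can fail with proofs that are merely zero-knowledge proofs of knowledge.

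### Our Contributions

**An Honest-Code Simulator.** The usual simulator for a protocol built on threshold homomorphic encryption [1, 5] encrypts dummy values, simulates proofs, extracts witnesses and forges partial decryptions. Ours runs the unmodified protocol on a suitably chosen input bit. It uses no proof trapdoor, programs no oracle and never rewinds. Security for many users therefore follows at once from security for one.

**One Argument for Both Corruptions.** The real and ideal executions are, up to negligible error, two settings of one bit in a single experiment. One reduction to semantic security hides this bit, whichever party is corrupt. The reduction extracts at most two witnesses at a single point of the run, so it tolerates rewinding extractors.

The complete proof is in Secs. 4.2 and 5. It uses no lemma of [2] and no general theorem on secure computation. The appendices contain side results that the proof does not need.

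## 2 Background

Algorithms and adversaries are probabilistic polynomial time in the security parameter $\kappa$, unless stated otherwise. Adversaries may be non-uniform. We write $\approx$ for computational indistinguishability.

### 2.1 Local Differential Privacy

**Randomized Response.** On input $x\in\{0,1\}$, randomized response [15] outputs $x\oplus b$ with $b\sim\mathrm{Ber}(\rho)$. Verity takes $\rho=2^{-k}$, which gives $\ln(2^k-1)$-LDP. We allow any polynomially bounded $k\ge1$.

### 2.2 Cryptographic Primitives

**PRF.** Let $p$ be an odd $\kappa$-bit prime, and let $\mathcal F(K,j)$ be a one-bit PRF with key $K\in\mathbb F_p$. Put

$$\beta(K)=\prod_{j=1}^k\mathcal F(K,j),\qquad f(a,b,x)=x\oplus\beta(a+b).$$

A product of $k$ independent fair bits has distribution $\mathrm{Ber}(\rho)$. Pseudorandomness thus gives the only property of $\mathcal F$ that we need.

- **(P)** For uniform $K$, $\Pr[\beta(K)=1]$ is negligibly close to $\rho$.

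**Threshold Homomorphic Encryption.** Key generation outputs a public key $pk$, including any evaluation keys, and decryption shares $sk_{\mathcal U}$ and $sk_{\mathcal S}$. The scheme has algorithms $\mathsf{Enc}$, $\mathsf{PartialDec}$, $\mathsf{Combine}$ and a deterministic $\mathsf{Eval}$. We write $\mathsf{Dec}$ for decryption using both shares, with out-of-range results replaced by $0$.

Coins are *admissible* if they meet the scheme's norm bounds. Honest coins do so except with negligible probability. Verity proves three types of NP statement, each of which includes $pk$:

- $\mathsf{key}(ct)$: the witness is $m\in\mathbb F_p$ and admissible coins with which $m$ encrypts to $ct$.
- $\mathsf{bit}(ct)$: the same, with $m\in\{0,1\}$.
- $\mathsf{dec}(ct,d)$: the witness is the user's share belonging to $pk$ and admissible coins with which $ct$ partially decrypts to $d$.

In (E1) and (E3) below, $ct_1,ct_2,ct_3$ are any ciphertexts that have witnesses with plaintexts $a,b\in\mathbb F_p$ and $x\in\{0,1\}$, and $ct=\mathsf{Eval}(f;ct_1,ct_2,ct_3)$. Both properties may fail with negligible probability over the keys.

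- **(E1) Correctness.** $\mathsf{Dec}$ maps the three ciphertexts to $a,b,x$. If $\mathsf{dec}(ct,d)$ is true, then $d$ combines with any admissible partial decryption by the server to give $f(a,b,x)$.
- **(E2) Semantic security.** The scheme is IND-CPA secure against an adversary who holds $pk$ and either one share.
- **(E3) Partial decryption hides the share.** For some algorithm $\mathsf{Fake}$, the distribution $\mathsf{PartialDec}(sk_{\mathcal U},ct)$ is statistically close to $\mathsf{Fake}(pk,sk_{\mathcal S},ct,f(a,b,x))$.

These formalize the requirements in Secs. 2.2, 5.2 and 9.2 of [2]. Property (E3) is the usual guarantee of noise flooding [1]. If $ct=(c_0,c_1)$ satisfies $c_0+c_1(sk_{\mathcal U}+sk_{\mathcal S})=\Delta y+e$, then

$$d=c_1sk_{\mathcal U}+e'=\Delta y-c_0-c_1sk_{\mathcal S}+(e+e'),$$

and the flooding noise $e'$ is chosen so that $e+e'$ is statistically close to $e'$.

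**Zero-Knowledge Proofs.** The proofs are non-interactive and may use a reference string or a random oracle.

- **(Z1)** They are complete, adaptively sound and zero-knowledge. The last property means that a simulator controlling the string or oracle can prove adaptively chosen true statements without witnesses, indistinguishably from honest provers.
- **(Z2)** They remain proofs of knowledge in the presence of that simulator. Let $P(z)$ be an algorithm that interacts with the simulator and outputs a statement and a proof. There is an expected polynomial-time extractor that receives $z$ and the coins of $P$ and the simulator. For every $z$, it finds a witness, except with negligible probability, whenever the proof verifies and $P$ requested no simulated proof of that statement.

Property (Z2) is weak simulation extractability, and the extractor may rerun $P$. Verity is implemented with Fiat–Shamir Bulletproofs, for which simulation extractability has been proved in the algebraic group model [9] and in the random oracle model under the discrete logarithm assumption [7].

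## 3 Problem Overview

### 3.1 Problem Setting

There are polynomially many users $\mathcal U_1,\dots,\mathcal U_n$ and a server $\mathcal S$. Each user runs the following *session* with the server, using independent keys and coins. This is Fig. 6 of [2] with its counter at the initial value $0$.

> **Verity, for a user $\mathcal U$ with input $x$.**
>
> 0. Key generation gives each party $pk$ and its own decryption share.
> 1. $\mathcal S$ draws a uniform PRF share $s_{\mathcal S}\in\mathbb F_p$. It sends $ct_{\mathcal S}=\mathsf{Enc}(s_{\mathcal S})$ and a proof of $\mathsf{key}(ct_{\mathcal S})$.
> 2. $\mathcal U$ stops if that proof fails. Otherwise it draws a uniform PRF share $s_{\mathcal U}$, and sends $ct_{\mathcal U}=\mathsf{Enc}(s_{\mathcal U})$ and a proof of $\mathsf{key}(ct_{\mathcal U})$.
> 3. $\mathcal U$ sends $ct_x=\mathsf{Enc}(x)$, $ct_y=\mathsf{Eval}(f;ct_{\mathcal S},ct_{\mathcal U},ct_x)$ and $d=\mathsf{PartialDec}(sk_{\mathcal U},ct_y)$, with proofs of $\mathsf{bit}(ct_x)$ and $\mathsf{dec}(ct_y,d)$.
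> 4. $\mathcal S$ *accepts* if the user's three proofs verify and its own run of $\mathsf{Eval}$ gives $ct_y$. It then outputs $\mathsf{Combine}(d,\mathsf{PartialDec}(sk_{\mathcal S},ct_y))$. Otherwise it outputs $\bot$.

Deciding whether to accept requires no secret.

### 3.2 Security Model

We use the stand-alone real/ideal model [10] with static corruptions. Channels are authenticated and private; a note in Sec. 5 removes privacy. Since [2] specifies key generation only by its outputs, we treat step 0 as a call to a trusted dealer. As usual, the simulator plays this dealer in the ideal world.

> **Ideal Functionality** [2, Fig. 5]**.** Each $\mathcal U_i$ submits a bit $x_i$. The server receives $y_i=x_i\oplus b_i$, where the $b_i\sim\mathrm{Ber}(\rho)$ are independent. Users receive nothing.

**Drop Outs.** A corrupt user may submit $\bot$, in which case $y_i=\bot$. It makes this choice without seeing $b_i$.

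The *result* of an execution is the adversary's output, together with the server's outputs if the server is honest. The protocol *realizes* the functionality if, for every adversary $\mathcal A$, some simulator makes the real and ideal results indistinguishable for all honest inputs.

## 4 The Simulator

### 4.1 Technical Intuition

For any PRF key $K$, the map $x\mapsto x\oplus\beta(K)$ is its own inverse. To make an honest user report a prescribed bit $y$, it is therefore enough to give it the input $y\oplus\beta(K)$. The simulator can find $K$ by decrypting, because it deals the keys.

The two worlds then differ in one respect. In the real world, the noise comes from the PRF share that the honest party encrypts. In the ideal world, it might as well come from a second, independent share. Semantic security hides which of the two was encrypted, and this holds for either party.

### 4.2 Workflow

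The simulator runs $\mathcal A$, deals all keys honestly and keeps both shares. It treats each session as follows.

> - **Corrupt user, honest server.** Run the honest server. Submit $\mathsf{Dec}(ct_x)$ if it accepts, and $\bot$ otherwise.
> - **Honest user, corrupt server.** Obtain $y$ from the functionality. Run the honest user with a uniform PRF share $s$ and the input $y\oplus\beta(s+\mathsf{Dec}(ct_{\mathcal S}))$.

The second rule is well defined because the user needs its input only after $ct_{\mathcal S}$ arrives. If both parties are corrupt, the simulator submits $0$ at the outset and ignores the answer. If both are honest, it does nothing. Finally, it outputs whatever $\mathcal A$ outputs.

## 5 Security Analysis

**Theorem 1** (Theorem 6 of [2])**.** *Assume (P), (E1)–(E3), (Z1) and (Z2). With trusted key generation and one report per user, Verity realizes the ideal functionality against a static malicious adversary that corrupts any set of parties.*

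**One Session.** Consider first a single session with exactly one honest party $H$. The *pause* is the moment when $H$ has received and checked the corrupt party's last message. This is message 1 if $H=\mathcal U$, and message 3 if $H=\mathcal S$. For $c\in\{0,1\}$, define the following experiment.

> **Experiment $\mathsf{Exp}_c$.**
>
> (a) Deal the keys and draw independent uniform $s_0,s_1\in\mathbb F_p$. Run $H$ with PRF share $s_c$ against $\mathcal A$ until the pause. If a message is missing or a check fails, $H$ stops as in the protocol, and (b) and (c) are skipped.
>
> (b) Decrypt the corrupt party's PRF share and call it $t$. As the one exception, set $t=s_0$ if a corrupt user has copied the server's ciphertext, so that $ct_{\mathcal U}=ct_{\mathcal S}$. Let $x$ be the user's input if it is honest, and $\mathsf{Dec}(ct_x)$ otherwise. Put
> $$y=x\oplus\beta(s_0+t).$$
>
> (c) If $H=\mathcal S$, it outputs $y$. If $H=\mathcal U$, it sends messages 2 and 3 using the share $s_c$ and the input
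> $$x^*_c=y\oplus\beta(s_c+t).$$

The adversary then finishes its run, and the result is defined as in Sec. 3.2. Both lemmas below use the hypotheses of Theorem 1.

**Lemma 2.** *$\mathsf{Exp}_0$ is statistically close to the real execution, and $\mathsf{Exp}_1$ to the ideal execution.*

*Proof.* Let $c=0$. If $H=\mathcal U$, then $x_0^*=x$, so the experiment is the real execution. Suppose $H=\mathcal S$ and it accepts. Except with negligible probability, the user's three statements are true by soundness. By (E1), the three input ciphertexts then have plaintexts $s_0,t,x$, also in the copying case. So the real server outputs $f(s_0,t,x)=y$, again by (E1).

Let $c=1$. The run up to the pause is independent of $s_0$, and afterwards $s_0$ matters only through the bit $\beta(s_0+t)$. Condition on $s_1$ and on everything up to the pause. Then $s_0+t$ is either a fixed translate of $s_0$ or equals $2s_0$. It is uniform in both cases, since $p$ is odd. By (P), we may replace $\beta(s_0+t)$ with an independent $\mathrm{Ber}(\rho)$ bit. Now $y$ is computed as by the functionality, and $H$ is run as by the simulator. ∎

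**Lemma 3.** $\mathsf{Exp}_0\approx\mathsf{Exp}_1$.

*Proof.* For either $c$, three changes remove every use of $H$'s decryption share, and every use of its encryption coins outside $\mathsf{Enc}$.

1. *Simulate $H$'s proofs.* Their statements are true, so by (Z1) the change is indistinguishable.

2. *In (b), extract instead of decrypting.* The run up to the pause is an algorithm $P(z)$ as in (Z2). Here $z$ consists of $pk$, the corrupt decryption share and, if $H=\mathcal S$, the ciphertext $ct_{\mathcal S}$. The only proof that can have been simulated so far is an honest server's proof of $\mathsf{key}(ct_{\mathcal S})$. Step (b) does not decrypt a copied share. So each of the at most two ciphertexts it decrypts carries an accepted proof of a statement that was not simulated. Apply (Z2) to each proof, on this same run, and halt if extraction fails. Failure has negligible probability, and by (E1) the extracted plaintexts equal the decrypted ones.

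3. *If $H=\mathcal U$, replace $d$ by $\mathsf{Fake}(pk,sk_{\mathcal S},ct_y,y)$.* The three input ciphertexts have witnesses with plaintexts $t,s_c,x_c^*$, and $f(t,s_c,x_c^*)=y$. By (E3), the change is statistically negligible.

Now $c$ affects only the plaintexts that $H$ encrypts, namely $s_c$ and, if $H=\mathcal U$, also $x_c^*$. An IND-CPA adversary holding the corrupt share can run the whole experiment. It draws $s_0,s_1$ itself and submits $(s_0,s_1)$ to its left-or-right encryption oracle. If $H=\mathcal U$, it also submits $(x_0^*,x_1^*)$, which it can compute once $t$ is extracted. Extraction reuses $z$ and needs no further encryption queries. The oracle's hidden bit plays the role of $c$, so a distinguishing advantage $\delta$ between the modified experiments is an IND-CPA advantage $\delta$.

To make this adversary run in strict polynomial time, let $T$ bound the expected extraction time and stop extraction after $4T/\delta$ steps. By Markov's inequality, advantage at least $\delta/2$ remains. An inverse-polynomial $\delta$ therefore contradicts (E2). ∎

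**Proof of Theorem 1.** Lemmas 2 and 3 settle one session with exactly one honest party. With no honest party, the simulation is exact. With two honest parties, the adversary sees nothing, and the server outputs $x\oplus\beta(s_{\mathcal S}+s_{\mathcal U})$ except with negligible probability. By (P), this is statistically close to the ideal output.

For $n$ users, replace the real sessions by ideal ones, one at a time. This makes sense because both the functionality and the simulator treat sessions separately. Two consecutive hybrids differ in one session. Every other session, real or ideal, can be run in polynomial time from the honest inputs, with only ordinary access to the reference string or oracle. Absorb those sessions into $\mathcal A$, and let it append their server outputs to its own output. The two hybrids are then the real and ideal executions of a single session, so they are indistinguishable. There are polynomially many hybrids, and the theorem follows. ∎

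*Note.* If $\mathcal A$ can read the messages of a session between two honest parties, let the simulator run that session on input $0$. In the real session, compute the output directly as $x\oplus\beta(s_{\mathcal S}+s_{\mathcal U})$ and simulate the proofs. Now $sk_{\mathcal S}$ is unused, so (E2) lets us change the plaintexts of $ct_{\mathcal S}$ and $ct_x$ to a fresh share and $0$. Restore the real proofs. Since $s_{\mathcal S}$ now occurs only in the output, (P) gives the ideal session.

## 6 Related Work

The protocol and the theorem are due to Bell-Clark et al. [2]. Their proceedings paper defers all security proofs to a full version, whose text we were unable to consult. We know of no other proof of the theorem. Our claim of simplicity is therefore measured against the standard method for such protocols, and is not a line-by-line comparison with their proof.

That method is due to Cramer, Damgård and Nielsen [5] and, for lattice schemes, Asharov et al. [1]. The three substitutions in Lemma 3 come from this line of work. Simulating by encrypting another input with the same output is also a known idea; see O'Neill's preimage sampleability for functional encryption [12]. Our contribution is to combine these ideas so that the substitutions stay out of the simulator and are made once, for one session and for both corruptions together.

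Bontekoe et al. [3] study verifiable LDP with authenticated inputs. Sun, Imola and He [14] avoid homomorphic encryption, but let users drop out after seeing their reports, which Theorem 1 excludes.

## References

[1] G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, and D. Wichs. Multiparty computation with low communication, computation and interaction via threshold FHE. In *EUROCRYPT*, 2012.

[2] J. Bell-Clark, A. Gascón, B. Li, M. Raykova, and A. Roy Chowdhury. Verity: Verifiable local differential privacy. In *USENIX Security*, 2026. Full version: Cryptology ePrint Archive, Paper 2025/851.

[3] T. Bontekoe, H. J. Asghar, and F. Turkmen. Efficient verifiable differential privacy with input authenticity in the local and shuffle model. *PoPETs*, 2025(2):543–563.

[4] A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. In *IEEE Symposium on Security and Privacy*, 2021.

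[5] R. Cramer, I. Damgård, and J. B. Nielsen. Multiparty computation from threshold homomorphic encryption. In *EUROCRYPT*, 2001.

[6] I. Damgård. On the randomness of Legendre and Jacobi sequences. In *CRYPTO*, 1988.

[7] Q. Dao and P. Grubbs. Spartan and Bulletproofs are simulation-extractable (for free!). In *EUROCRYPT*, 2023.

[8] D. Dolev, C. Dwork, and M. Naor. Non-malleable cryptography. In *STOC*, 1991.

[9] C. Ganesh, C. Orlandi, M. Pancholi, A. Takahashi, and D. Tschudi. Fiat–Shamir Bulletproofs are non-malleable (in the algebraic group model). In *EUROCRYPT*, 2022.

[10] O. Goldreich. *Foundations of Cryptography, Volume 2: Basic Applications*. Cambridge University Press, 2004.

[11] R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 2nd edition, 1997.

[12] A. O'Neill. Definitional issues in functional encryption. Cryptology ePrint Archive, Paper 2010/556.

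[13] R. Peralta. On the distribution of quadratic residues and nonresidues modulo a prime number. *Mathematics of Computation*, 58(197):433–440, 1992.

[14] H. Sun, J. Imola, and X. He. Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks. arXiv:2611.24623, 2026.

[15] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

## A Key Cancellation Attack

We show that (Z2) cannot be weakened to ordinary knowledge soundness. The attack is an instance of the classical malleability problem [8].

Take $k$ constant and the ring-LWE encryption of [2], with plaintexts represented symmetrically about $0$. Negating a witness for $\mathsf{key}(ct)$ gives a witness for $\mathsf{key}(-ct)$. Given any zero-knowledge proof of knowledge, define a new proof of $\mathsf{key}(ct)$ to be a pair $(\sigma,\pi)$. Here $\sigma=\pm1$, and $\pi$ is an old proof of $\mathsf{key}(\sigma\cdot ct)$. Honest provers use $\sigma=1$. The new system is still a zero-knowledge proof of knowledge.

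On receiving $ct_{\mathcal S}$ and $(1,\pi)$, a corrupt user replies with $-ct_{\mathcal S}$ and $(-1,\pi)$. The PRF key is now $0$. The user performs step 3 honestly on input $1\oplus\beta(0)$, so the server outputs $1$ with overwhelming probability. In the ideal world, that probability is at most $1-\rho$.

## B Removing the PRF Assumption

Verity uses the Legendre PRF [6], $\mathcal F(K,j)=L(K+j)$. Here $L(a)=(1+\chi(a))/2$ for $a\ne0$, where $\chi$ is the quadratic character of $\mathbb F_p$, and $L(0)$ is a fixed bit. The following classical estimate (cf. [13]) shows that this function satisfies (P) unconditionally.

**Lemma 4.** *For the Legendre PRF and uniform $K$, $\;|\Pr[\beta(K)=1]-2^{-k}|\le k/\sqrt p$.*

*Proof.* We may assume $k\le\sqrt p$. For all but $k$ values of $K$,

$$\beta(K)=2^{-k}\prod_{j=1}^k\bigl(1+\chi(K+j)\bigr),$$

and both sides always lie in $[0,1]$. Weil's bound [11, Thm. 5.41] states that $|\sum_K\chi(g(K))|\le(\deg g-1)\sqrt p$ for every monic, squarefree, nonconstant $g\in\mathbb F_p[X]$. Expand the product and apply this bound to each nonconstant term. The total error is at most $(k-1)/\sqrt p+k/p\le k/\sqrt p$. ∎

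## C Repeated Reports

The ideal functionality takes one bit per user. Fig. 6 of [2] also allows further reports under the same key $K=s_{\mathcal S}+s_{\mathcal U}$, where report $r=0,1,\dots$ is $y_r=x_r\oplus\beta(K+r)$. Theorem 1 does not extend to these reports.

**Lemma 5.** *For the Legendre PRF and $k\ge2$, the inputs $(0,0,0)$ never give the reports $(1,0,1)$. For uniform $K$, the inputs $(1,0,1)$ give those reports with probability at least $1/4-3k/\sqrt p$.*

*Proof.* If $\beta(K)=\beta(K+2)=1$, then $L(K+j)=1$ for all $j$ in $\{1,\dots,k\}\cup\{3,\dots,k+2\}$. Since $k\ge2$, this set contains $\{2,\dots,k+1\}$, so $\beta(K+1)=1$. The noise pattern $(1,0,1)$ is therefore impossible. By Lemma 4 and a union bound, the noise pattern $(0,0,0)$ has probability at least $1-3(2^{-k}+k/\sqrt p)$. ∎

Thus, for large $p$, three consecutive reports do not jointly satisfy $\epsilon$-LDP for any finite $\epsilon$. This concerns the protocol as printed; we have not examined its implementation.

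Advancing the counter by $k$ removes the overlap. Report $r$ then uses $\mathcal F(K,j)$ for $rk<j\le(r+1)k$. These blocks are disjoint, so under the PRF assumption, polynomially many noise bits from a uniform key are indistinguishable from independent $\mathrm{Ber}(\rho)$ bits.
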